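# An NTK Theory of Confidence Bounds for Semi-gradient TD Learning at Constant Regularization and Nearly Linear Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimistic exploration needs an upper confidence bound (UCB) on the value function that shrinks as data accumulate. Wu et al. [2026] derived a UCB for regularized semi-gradient temporal difference (TD) learning, together with a neural tangent kernel (NTK) theory for estimating it. Their hypotheses force the regularization factor $\beta$ to grow linearly with the number $M$ of transitions, so the bound does not shrink. They also leave the required network width $n$ unquantified. In this work, we prove a UCB for the trained finite network itself, valid at all states simultaneously and for adaptively collected data. On a trajectory of any length a constant $\beta$ suffices, and we determine the optimal constant. For smooth activations and any fixed depth and input dimension, width $(M/\beta)^{1+o(1)}$ suffices, and the exponent cannot be lowered. An ensemble of $\mathcal O(\ln n)$ networks trained by semi-gradient TD computes the bound to any fixed relative accuracy. For constant $\beta$, the bound shrinks at rate $M^{-1/2+o(1)}$ on average over the visited states.

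## 1 INTRODUCTION

An agent that explores optimistically must know how wrong its value estimate can be. In deep reinforcement learning (RL), this estimate usually comes from a neural network trained by semi-gradient TD. Error bounds are hard to obtain because the model is nonlinear, the update is not the gradient of a loss, and each state in a trajectory depends on the noise in earlier transitions.

Wu et al. [2026] approach the problem in three steps. They bound the error of a linear model (their Theorem 5.1), show that a wide network follows its linearization (their Theorem 6.1), and construct a random network statistic whose expectation at infinite width dominates the squared uncertainty (their Theorem 7.1). Every step assumes a sufficiently large $\beta$, and they leave open whether such a $\beta$ is compatible with the noise variance. As we show in Section 4, their conditions imply $\beta\ge\gamma M$ for network features, where $\gamma$ is the discount factor. The bound then stays above a positive constant however much data is collected.

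We strengthen all three steps.

1. **Regularization.** For $T$ truncated trajectories of any length, it suffices that $\beta$ exceeds $\frac12(1-\sqrt{1-\gamma^2})\,T\sup_x\Theta(x,x)$ by a fixed factor, where $\Theta$ is the NTK. The constant is optimal (Theorem 4.2).
2. **Linearization.** If $M\le\beta n^{1-\eta}$ for some $\eta>0$, the network converges and follows its linearization at all times. At convergence, their difference is a vanishing fraction of the confidence bound at every state (Theorem 6.2).
3. **Estimation.** Our main result, Theorem 7.1, is a high-probability UCB in which the value estimate and the uncertainty both come from trained finite networks. It has no additive finite-width term. Theorem 8.1 shows that the width requirement has the optimal exponent.

The nearly linear width requires an infinitely differentiable activation, such as tanh. For the twice-differentiable activations of Wu et al. [2026], we extend their linearization theorem to every $\beta$ at which the limiting linear dynamics are exponentially stable (Corollary 6.1).

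Section 2 reviews earlier work and Section 3 fixes notation. Section 4 determines how much regularization is needed, and Section 5 treats the linear model. Section 6 passes to finite networks, and Section 7 presents the estimator and the main theorem. Section 8 gives the lower bound on the width, and Section 9 discusses limitations.

## 2 RELATED WORK

In this section, we review confidence bounds for neural and TD methods, then the NTK analysis of TD, and then the techniques that we borrow.

Confidence bounds for trained networks on adaptive data are known in bandit problems [Zhou et al., 2020, Salgia et al., 2022], typically at widths that are high powers of the sample size. Examples are the power 24 in Dai et al. [2022] and the power 6 in Oh et al. [2025], under network and feedback models different from ours. For two-layer regression on i.i.d. data, Nguyen and Mücke [2023] obtain optimal $L^2$ rates at a width nearly linear in the stopping time, which plays the role of our $M/\beta$. For linear TD methods, Kumaraswamy et al. [2018] derive UCBs and Bonnerjee and Ramdas [2026] derive anytime-valid error envelopes. These results do not give a confidence bound for a finite network trained by TD.

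NTK theory originates with Jacot et al. [2018] and Lee et al. [2019]. Wu et al. [2026], whose work is closest to ours, adapt the regularized version of Ordoñez et al. [2026] to TD. Agazzi and Lu [2022] and Xu and Gu [2020] prove convergence with respect to a stationary distribution. More recently, St-Arnaud et al. [2026] treat infinite-width dynamics with frozen targets, and Settai et al. [2026] treat population dynamics in the mean-field regime.

Our estimator is an ensemble version of the uncertainty measure of Zanger et al. [2026], with the reward noise of Osband et al. [2018] and the prior of He et al. [2020]. Our contribution is the guarantee for it. Its variance has the sandwich form familiar from the instrumental-variable view of TD [Bradtke and Barto, 1996]. Positivity of the TD matrix on a trajectory whose last state is zeroed is known from pathwise least-squares TD [Lazaric et al., 2012, Dong et al., 2026].

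Our Hessian estimate follows Liu et al. [2020]. We also use the low effective rank of smooth kernels [Belkin, 2018], layerwise $1/n$ expansions [Hanin, 2024], and comparison of kernel square roots [Basteri and Trevisan, 2024].

## 3 PRELIMINARIES

In this section, we define the network, the data and the training dynamics, and state the results that we cite.

### 3.1 NEURAL NETWORKS

Let $\mathcal X$ be a subset of the unit ball of $\mathbb R^d$. We use the network of Wu et al. [2026], with $m\ge2$ layers and width $n$:

$$z_1=\frac{W_1x}{\sqrt d}+b_1,\qquad z_l=\frac{W_l\,\sigma(z_{l-1})}{\sqrt n}+b_l\quad(2\le l\le m),\qquad f(x;\theta)=z_m\in\mathbb R .$$

All weights and biases are trained, starting from $\theta_0\sim\mathcal N(0,I)$. The symbol $\nabla$ denotes differentiation in the parameters.

**Assumption 3.1.** *The activation $\sigma$ is infinitely differentiable. It is bounded, and so is each of its derivatives.*

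Let $\phi(x)=\nabla f(x;\theta_0)$ and $\kappa=\sup_{x\in\mathcal X}\|\phi(x)\|$. The output-bias coordinate of $\phi$ equals 1, so $\|\phi(x)\|\ge1$. The NTK $\Theta(x,y)$ is the limit in probability of $\phi(x)^T\phi(y)$ as $n\to\infty$. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H$.

The value estimate is the centered network

$$h(x;\psi)=f(x;\theta_0+\psi)-f_0(x),\qquad f_0=f(\cdot\,;\theta_0).$$

### 3.2 SEMI-GRADIENT TD

The dataset $(X,r,X')$ consists of $M$ transitions $(x_i,r_i,x_i')$. A next state may be terminal, and all functions vanish there by convention.

**Assumption 3.2.** *The rewards are $r=v(X)-\gamma v(X')+\epsilon$, with $\gamma\in(0,1)$. For some filtration, $\theta_0$ and $v$ are $\mathcal F_0$-measurable, $x_i$ is $\mathcal F_{i-1}$-measurable, and $(r_i,x_i')$ is $\mathcal F_i$-measurable. For all real $t$, $\mathbb E[e^{t\epsilon_i}\mid\mathcal F_{i-1}]\le e^{t^2\zeta^2/2}$.*

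By the Bellman equation and Hoeffding's lemma, this covers trajectories of any Markov reward process with bounded rewards and value function $v$. Starting states may be chosen adaptively, and no mixing is required.

Training follows

$$\dot\psi_t=-g(\psi_t),\quad \psi_0=0,\qquad g(\psi)=\nabla h(X;\psi)^T\delta(\psi)+\beta\psi, \tag{1}$$

where $\beta>0$ and $\delta(\psi)=h(X;\psi)-r-\gamma h(X';\psi)$. Training the uncentered network, as Wu et al. [2026] do, is the same as replacing $v$ by $v-f_0$.

Let $\Phi$ and $\Phi'$ have rows $\phi(x_i)^T$ and $\phi(x_i')^T$, and define

$$\Phi_\triangle=\Phi-\gamma\Phi',\quad Z=\Phi^T\Phi_\triangle+\beta I,\quad V=\Phi^T\Phi+\beta I,\quad \Gamma=\ln\det(I+\Phi\Phi^T/\beta).$$

The linearized dynamics are $\frac{d}{dt}\bar\psi_t=\Phi^Tr-Z\bar\psi_t$ with $\bar\psi_0=0$. When $Z$ is invertible, their equilibrium is $\bar\psi=Z^{-1}\Phi^Tr$, with TD error $\bar\delta=\Phi_\triangle\bar\psi-r$.

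We write $S(A)=(A+A^T)/2$ and $\|z\|_A^2=z^TAz$. We repeatedly use

$$\|\Phi^Ty\|_{V^{-1}}\le\|y\|,\qquad \sqrt\beta\,\|z\|_{V^{-1}}\le\|z\|\le\|z\|_V/\sqrt\beta. \tag{2}$$

### 3.3 PROBABILISTIC TOOLS

An event holds *with overwhelming probability* if, for every $D$, it fails with probability at most $n^{-D}$ for all large $n$. Following Erdős et al. [2013], we write $Y\prec Y'$ if, for every $a>0$, $|Y|\le n^aY'$ with overwhelming probability. Constants and thresholds on $n$ may depend on the quantities declared fixed. From Lemma 6.1 onward they do not depend on $M$, $\beta$ or the data, except in Corollary 6.1.

**Theorem 3.1** [Abbasi-Yadkori et al., 2011, Theorem 1]**.** *Under Assumption 3.2, with probability at least $1-p$, $\|\Phi^T\epsilon\|_{V^{-1}}^2\le\zeta^2(\Gamma+2\ln\frac1p)$.*

**Theorem 3.2** [Araki and Yamagami, 1981]**.** *For matrices of equal size, $\|(AA^T)^{1/2}-(A'A'^T)^{1/2}\|_{HS}\le\sqrt2\,\|A-A'\|_{HS}$.*

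**Theorem 3.3** [Pisier, 1986]**.** *If $F$ is a locally Lipschitz, integrable function of a standard normal vector and $q\ge1$, then $\mathbb E|F-\mathbb EF|^q\le C_q\,\mathbb E\|\nabla F\|^q$. The constant $C_q$ does not depend on the dimension.*

## 4 REGULARIZATION AND STABILITY

In this section, we replace the assumption of large $\beta$ by a stability condition and show when it holds.

Wu et al. [2026] assume $S(Z)\succeq\Phi^T\Phi$ and $S(Z)\succeq\frac\beta2I$ for their UCB. Their linearization proof needs $\beta\ge2\gamma\lambda_{\max}(S(\Phi^T\Phi'))$. Their setting has no terminal states, so evaluating these conditions on the output-bias coordinate gives $\beta\ge\gamma M$ and $\beta\ge2\gamma M$, respectively.

**Definition 4.1.** *For $\alpha\in(0,1]$, the data are $\alpha$-stable if there is a symmetric $H\succeq\alpha I$ such that, for all $z$,*

$$z^THZz\ge\alpha\|z\|_V^2,\qquad\|Hz\|_V\le\|z\|_V,\qquad\alpha\|\Phi_\triangle z\|\le\|z\|_V .$$

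The first inequality makes $Z$ invertible. The second, applied to eigenvectors, gives $H\preceq I$. For a fixed dataset, stability follows from the classical eigenvalue criterion for linear TD.

**Theorem 4.1.** *Fix $X,X',\beta$, and let $W_\beta=\Theta(X,X)-\gamma\Theta(X',X)+\beta I$.*

*(i) If every eigenvalue of $W_\beta$ has positive real part, then for some $\alpha>0$ the data are $\alpha$-stable with probability tending to 1.*

*(ii) If some eigenvalue has negative real part, then with probability tending to 1 the linearized dynamics diverge for almost every $r$.*

*Proof.* See Appendix A.1. □

For trajectories, $\alpha$ can be chosen independently of $M$. Call a trajectory *truncated* if it ends neither in a terminal state nor in its own first state. Define

$$c_\gamma=\tfrac12\big(1-\sqrt{1-\gamma^2}\big).$$

**Theorem 4.2.** *Let the data consist of trajectories, of which $T$ are truncated.*

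*(i) For each $s>0$ there is $\alpha>0$, depending only on $s$ and $\gamma$, such that the data are $\alpha$-stable with $H=I$ whenever $\beta\ge(1+s)c_\gamma\kappa^2T$.*

*(ii) For each $c<c_\gamma$ and $T\ge1$, there are a two-layer network satisfying Assumption 3.1 and such a dataset for which $W_\beta$ has an eigenvalue with negative real part whenever $\beta\le cT\sup_x\Theta(x,x)$.*

*Proof.* Let $\alpha\le\min(\frac13,1-\gamma)$, and let $c$ be the smaller root of $4c(1-\alpha-c)=\gamma^2$. Since $c\to c_\gamma$ as $\alpha\to0$, we can choose $\alpha>0$ with $c\le(1-\alpha)(1+s)c_\gamma$.

Put $a_i=\phi(x_i)^Tz$ and $a_i'=\phi(x_i')^Tz$. Then

$$(1-\alpha)a_i^2-\gamma a_ia_i'=\big(\sqrt{1-\alpha-c}\;a_i-\sqrt c\;a_i'\big)^2-c\,(a_i'^2-a_i^2). \tag{3}$$

Telescoping along each trajectory gives $\sum_i(a_i'^2-a_i^2)\le T\kappa^2\|z\|^2$. Therefore

$$z^TZz\ge\alpha\|\Phi z\|^2+(\beta-cT\kappa^2)\|z\|^2\ge\alpha\|z\|_V^2 .$$

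The same telescoping and $\gamma^2\le4c_\gamma$ give $\gamma^2\|\Phi'z\|^2\le\|\Phi z\|^2+4\beta\|z\|^2$. Hence $\|\Phi_\triangle z\|\le3\|z\|_V$, which proves (i). For (ii), see Appendix A.2. □

Thus every $\beta>0$ is admissible for complete episodes, and a constant $\beta$ is admissible for one trajectory of any length. In both cases $\beta$ can be kept at the scale of a fixed noise variance as $M$ grows.

## 5 UCB FOR THE LINEARIZED MODEL

In this section, we bound the error of the linear equilibrium. The relevant measure of uncertainty is

$$w(x)=\sqrt\beta\,\|Z^{-T}\phi(x)\|_V .$$

**Lemma 5.1.** *For $\alpha$-stable data and all $x,z$,*

$$|\phi(x)^TZ^{-1}z|\le\frac{w(x)}{\sqrt\beta}\|z\|_{V^{-1}},\qquad\|V^{1/2}Z^{-1}V^{1/2}\|\le\frac1\alpha, \tag{4}$$

$$\Big(1+\frac{4\kappa^2M}{\beta}\Big)^{-1/2}\le w(x)\le\frac{\sqrt\beta}{\alpha}\|\phi(x)\|_{V^{-1}}. \tag{5}$$

*In particular, $\frac1M\sum_iw(x_i)^2\le\beta\Gamma/(\alpha^2M)$, and $w(x)^2\le\beta/(\alpha^2k)$ if $x$ occurs $k\ge1$ times in $X$.*

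*Proof.* The first bound is Cauchy–Schwarz. For $y=Z^{-1}z$, stability gives

$$\alpha\|y\|_V^2\le(Hy)^Tz\le\|y\|_V\|z\|_{V^{-1}}.$$

This proves the second bound, whose transpose gives the upper bound in Equation 5. For the lower bound, take $y=Z^{-T}\phi(x)$. Then

$$\|\phi(x)\|^2=(\Phi y)^T\Phi_\triangle\phi(x)+\beta y^T\phi(x)\le\|y\|_V\|\phi(x)\|\sqrt{4\kappa^2M+\beta},$$

and $\|\phi(x)\|\ge1$. The last two claims follow from $\operatorname{tr}(\Phi V^{-1}\Phi^T)\le\Gamma$ and $V\succeq k\phi(x)\phi(x)^T$. □

**Theorem 5.1.** *Under Assumption 3.2, the following holds with probability at least $1-p$. For any $\psi^*$, let*

$$\rho=\sup_x|v(x)-\phi(x)^T\psi^*|,\qquad\Lambda=\|\psi^*\|+\zeta\sqrt{\frac{\Gamma+2\ln(1/p)}{\beta}}+2\rho\sqrt{\frac M\beta}.$$

*If the data are $\alpha$-stable, then $\|\bar\psi-\psi^*\|_V\le\sqrt\beta\Lambda/\alpha$, and $|v(x)-\phi(x)^T\bar\psi|\le\Lambda w(x)+\rho$ for all $x$.*

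*Proof.* Write $r=\Phi_\triangle\psi^*+\epsilon+r'$, where $\|r'\|\le2\rho\sqrt M$. Then

$$\bar\psi-\psi^*=Z^{-1}(\Phi^T\epsilon+\Phi^Tr'-\beta\psi^*). \tag{6}$$

By Theorem 3.1 and Equation 2, the vector in parentheses has $V^{-1}$-norm at most $\sqrt\beta\Lambda$. Now apply Equation 4. □

The function $w$ is the exact scale of the error. If the features and states are fixed, $\rho=0$ and $\epsilon\sim\mathcal N(0,\beta I)$, Equation 6 shows that the largest mean squared error at $x$ over $\|\psi^*\|\le1$ equals $w(x)^2$.

Wu et al. [2026] use $u(x)^2=\beta\phi(x)^TZ^{-1}\phi(x)=\beta\|Z^{-T}\phi(x)\|_{S(Z)}^2$. Their hypotheses give $V\preceq3S(Z)$, so $w\le\sqrt3u$. Since they also give $\beta\ge\gamma M$, Equation 5 bounds $u$ away from zero. Their multiplier contains $\zeta\|\Phi\|_{HS}/\beta\ge\zeta\sqrt M/\beta$. The corresponding term in ours is $\zeta\sqrt{\Gamma/\beta}$, which is never larger, and we show next that $\Gamma\prec1$.

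## 6 NTK THEORY AT NEARLY LINEAR WIDTH

In this section, we compare the network with its linearization on the scale of $w$. Five technical lemmas lead to a deterministic comparison, Theorem 6.1, and to its form for random networks, Theorem 6.2.

We fix $d,m,\sigma,\gamma,\alpha$, constants $B,\beta_0>0$, $\eta\in(0,1)$, and an upper bound on $\zeta^2/\beta$. We work under Assumptions 3.1 and 3.2 in the regime

$$\beta_0\le\beta\le n,\qquad M\le\beta n^{1-\eta}. \tag{7}$$

The small parameter is $\tau=\sqrt{(1+M/\beta)/n}\le\sqrt2\,n^{-\eta/2}$.

In Lemmas 6.1–6.3, $R\prec1$ is a possibly random radius. Derivatives of $f$ are evaluated at $\theta_0+\psi$, and bounds hold for the supremum over $\|\psi\|\le R$ and $x\in[-1,1]^d$.

**Lemma 6.1** (Local Regularity)**.** *We have $\|\nabla f\|\prec1$ and $\|\nabla^2f\|\prec n^{-1/2}$. There is a constant $C_0$ such that $\|\partial_x^k\nabla^jf\|\prec n^{C_0}$ for $j\le2$ and every fixed multi-index $k$.*

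*Proof.* See Appendix B.1. □

Because $C_0$ does not depend on $k$, the network is nearly determined by its values at very few points.

**Lemma 6.2** (Interpolation)**.** *For all $a,D>0$, there are $N=\mathcal O(n^a)$ deterministic points $y_i\in[-1,1]^d$ and deterministic functions $\ell_i$ with $\sup_x\sum_i|\ell_i(x)|=\mathcal O(1)$, such that for $j\le2$,*

$$\Big\|\nabla^jf(x)-\sum_{i=1}^N\ell_i(x)\nabla^jf(y_i)\Big\|\prec n^{-D}.$$

*Proof.* See Appendix B.2. □

The triangle inequality would bound the next sum by a multiple of $M/\sqrt n$. Cancellation in the noise replaces $M$ by $\sqrt M$, which is what permits nearly linear width.

**Lemma 6.3** (Noise Curvature and Information Gain)**.** *We have $\|\sum_i\epsilon_i\nabla^2f(x_i)\|\prec\beta\tau$ and $\Gamma\prec1$. The second bound needs only $M/\beta\le n^3$ in place of Equation 7.*

*Proof.* See Appendix B.3. □

Call a possibly random function $v$ *representable* if there is $\psi^*$ with $\|\psi^*\|\prec1$ and $\sup_x|v(x)-\phi(x)^T\psi^*|\prec n^{-1/2}$.

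**Lemma 6.4** (Representation by Finite-Width Features)**.**

*(i) Every $v$ with $\|v\|_{\mathcal H}\le B$ is representable with $\|\psi^*\|\le B$. Moreover, $\kappa-\sup_{x\in\mathcal X}\sqrt{\Theta(x,x)}\prec n^{-1/2}$.*

*(ii) The function $f_0$ is representable. So is $\phi^T\xi$, if $\xi\sim\mathcal N(0,I)$ is independent of $\theta_0$.*

*Proof.* See Appendix B.4. □

The next two statements are deterministic and need only two derivatives. Given $R>0$, let $L$ bound $\|\nabla^2h(x;\psi)\|$ over $x\in\mathcal X$ and $\|\psi\|\le R$. Define

$$\omega=LR\sqrt{\frac M\beta}+\frac1\beta\sup_{\|\psi\|\le R}\Big\|\sum_i\bar\delta_i\nabla^2h(x_i;\psi)\Big\|,\qquad E(\psi)=g(\psi)-Z(\psi-\bar\psi).$$

**Lemma 6.5** (Nonlinear Remainder)**.** *Let the data be $\alpha$-stable, $\omega\le1$, and $\|\psi\|,\|\psi'\|\le R$. Then*

$$\|E(\psi)\|_{V^{-1}}\le2\omega\sqrt\beta R+\frac\omega\alpha\|\psi-\bar\psi\|_V, \tag{8}$$

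$$\|\delta(\psi)-\bar\delta\|\le\omega\sqrt\beta R+\frac1\alpha\|\psi-\bar\psi\|_V. \tag{9}$$

*If also $\|\delta(\psi')-\bar\delta\|\le\sqrt\beta R$, then*

$$\|E(\psi)-E(\psi')\|_{V^{-1}}\le\frac{6\omega}\alpha\|\psi-\psi'\|_V. \tag{10}$$

*Proof.* See Appendix B.5. □

**Theorem 6.1.** *Let the data be $\alpha$-stable, $R\ge4\|\bar\psi\|/\sqrt\alpha$, and $\omega\le\alpha^2/12$. Then $\psi_t$ stays in the ball of radius $R$ and converges to some $\psi_\infty$. For all $t\ge0$ and $x\in\mathcal X$,*

$$\|\psi_t-\bar\psi_t\|\le\frac{5\omega R}{\alpha^2},\qquad\|\psi_t-\psi_\infty\|\le\frac R{\sqrt\alpha}e^{-\alpha\beta t/2},$$

$$|h(x;\psi_\infty)-\phi(x)^T\bar\psi|\le3\omega R\,w(x)+\tfrac12LR^2 .$$

*Proof.* **Tracking.** Let $y_t=\bar\psi_t-\bar\psi$. Stability gives $\frac d{dt}\|y_t\|_H^2\le-2\alpha\|y_t\|_V^2$. Hence

$$\|y_t\|\le R/4,\qquad\|\bar\psi_t\|\le R/2,\qquad\int_0^\infty\|y_t\|_V^2\,dt\le R^2/32.$$

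The difference $e_t=\psi_t-\bar\psi_t$ satisfies $\dot e_t=-Ze_t-E(\psi_t)$ and $e_0=0$. As long as $\|\psi_t\|\le R$, Equation 8 gives

$$\frac12\frac d{dt}\|e_t\|_H^2\le-\frac{3\alpha}4\|e_t\|_V^2+\|e_t\|_V\Big(2\omega\sqrt\beta R+\frac\omega\alpha\|y_t\|_V\Big).$$

By Young's inequality and $\|e_t\|_V^2\ge\beta\|e_t\|_H^2$,

$$\frac d{dt}\|e_t\|_H^2\le-\alpha\beta\|e_t\|_H^2+\frac{16\omega^2\beta R^2}\alpha+\frac{4\omega^2}{\alpha^3}\|y_t\|_V^2 .$$

Gronwall's inequality yields $\|e_t\|_H^2\le17\omega^2R^2/\alpha^3$, so $\|e_t\|\le5\omega R/\alpha^2<R/2$. Thus $\psi_t$ never reaches the boundary of the ball.

**Equilibrium.** For $e=\psi-\bar\psi$ with $\|e\|\le R/2$, Equation 8 gives

$$e^THg(\psi)\ge\|e\|_V\Big(\frac\alpha2\|e\|_V-2\omega\sqrt\beta R\Big).$$

This is positive when $\|e\|=R/2$. By Brouwer's theorem, $Hg$, and hence $g$, has a zero $\psi_\infty$ with $\|\psi_\infty-\bar\psi\|\le R/2$. The same inequality shows that $\|\psi_\infty-\bar\psi\|_V\le4\omega\sqrt\beta R/\alpha$.

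Equations 8 and 9 now give

$$\|E(\psi_\infty)\|_{V^{-1}}\le3\omega\sqrt\beta R,\qquad\|\delta(\psi_\infty)-\bar\delta\|\le\sqrt\beta R.$$

Since $\psi_\infty-\bar\psi=-Z^{-1}E(\psi_\infty)$, the bound on predictions follows from Equation 4 and Taylor's theorem.

**Convergence.** Equation 10 applies with $\psi'=\psi_\infty$, and $6\omega/\alpha\le\alpha/2$. Therefore

$$\frac d{dt}\|\psi_t-\psi_\infty\|_H^2\le-\alpha\|\psi_t-\psi_\infty\|_V^2\le-\alpha\beta\|\psi_t-\psi_\infty\|_H^2 .$$

The stated rate follows from $\alpha I\preceq H\preceq I$. □

**Corollary 6.1.** *Fix the dataset and any $\beta$ for which all eigenvalues of $W_\beta$ have positive real part. Replace Assumption 3.1 by the conditions of Wu et al. [2026]: the activation is twice differentiable, the initial predictions are $\mathcal O(1)$, and $f(x;\cdot)$ is $\mathcal O(1)$-Lipschitz and $\mathcal O(n^{-1/2})$-smooth on each fixed ball about $\theta_0$. Then, with probability tending to 1, the uncentered network stays within $\mathcal O(n^{-1/2})$ of its linearization, uniformly in $t$ and $x$.*

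*Proof.* Absorb $f_0$ into $r$ and take $\alpha$ from Theorem 4.1. Equations 2 and 4 give $\|\bar\psi\|_V\le\|r\|/\alpha$. Hence $R$ can be taken constant, $\|\bar\delta\|=\mathcal O(1)$, and $\omega=\mathcal O(n^{-1/2})$. Apply Theorem 6.1 and Taylor's theorem. □

We now let the dataset grow with the width.

**Theorem 6.2.** *Let $v$ be representable and let Equation 7 hold. On the event that the data are $\alpha$-stable, training converges with overwhelming probability, and*

$$\sup_{t\ge0}\sup_x|h(x;\psi_t)-\phi(x)^T\bar\psi_t|\prec\tau,\qquad\sup_x\frac{|h(x;\psi_\infty)-\phi(x)^T\bar\psi|}{w(x)}\prec\tau .$$

*Proof.* Apply Theorem 5.1 with $p=e^{-(\ln n)^2}$. Since $\Gamma\prec1$, we have $\Lambda\prec1$. Thus $\|\bar\psi-\psi^*\|_V\prec\sqrt\beta$, and $R=1+4\|\bar\psi\|/\sqrt\alpha$ satisfies $R\prec1$. Outside the stability event, set $R=1$. Lemma 6.1 gives $L\prec n^{-1/2}$ and $\kappa\prec1$.

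With $r'$ as in Equation 6, the vector $\bar\delta+\epsilon=\Phi_\triangle(\bar\psi-\psi^*)-r'$ has norm $\prec\sqrt\beta$. By Lemma 6.3,

$$\Big\|\sum_i\bar\delta_i\nabla^2h(x_i;\psi)\Big\|\le\sqrt ML\,\|\bar\delta+\epsilon\|+\Big\|\sum_i\epsilon_i\nabla^2h(x_i;\psi)\Big\|\prec\beta\tau$$

uniformly on the ball. Hence $\omega\prec\tau$, and Theorem 6.1 applies with overwhelming probability.

The first claim follows from $|h(x;\psi_t)-\phi(x)^T\bar\psi_t|\le\kappa\|\psi_t-\bar\psi_t\|+LR^2/2$. The second follows from the last bound of Theorem 6.1, because $\sup_x1/w(x)\prec\tau\sqrt n$ by Equation 5. □

By Lemma 6.4, Theorem 6.2 covers every $v$ with $\|v\|_{\mathcal H}\le B$, for both the centered and the uncentered network.

## 7 A FINITE-WIDTH NEURAL UCB ESTIMATOR

In this section, we estimate $w$ with trained networks and prove the main theorem.

After collecting the data, draw fresh independent vectors $\xi^k\sim\mathcal N(0,I)$ and $\epsilon^k\sim\mathcal N(0,\beta I_M)$ for $k=1,\dots,K$. Let $\tilde f_k(x)=\phi(x)^T\xi^k$, which is one Jacobian-vector product. Starting from the same $\theta_0$, run Equation 1 with the synthetic rewards

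$$r^k=\tilde f_k(X)-\gamma\tilde f_k(X')+\epsilon^k .$$

Let $h_k$ be the resulting centered network, and let $h_\infty$ be the one trained on the real rewards. Define

$$U(x)^2=\frac1K\sum_{k=1}^K\big(\tilde f_k(x)-h_k(x)\big)^2,\qquad C_p=B+\zeta\sqrt{\frac{\Gamma+2\ln(1/p)}\beta}.$$

**Theorem 7.1.** *Fix $s\in(0,1)$ and the constants of Section 6. There are $C,n_0$ with the following property. Suppose that Assumptions 3.1 and 3.2 hold, $\|v\|_{\mathcal H}\le B$, and*

$$n\ge n_0,\qquad\beta_0\le\beta\le n,\qquad M\le\beta n^{1-\eta},\qquad K=\lceil C\ln n\rceil .$$

*For every $p\in(0,1)$, outside an event of probability $p+n^{-3}$, if the data are $\alpha$-stable then all $K+1$ networks converge and, for all $x\in\mathcal X$,*

$$|v(x)-h_\infty(x)|\le(1+s)\,C_p\,U(x),\qquad|U(x)-w(x)|\le s\,w(x). \tag{11}$$

*Proof.* We work on the stability event. Take $\psi^*$ from Lemma 6.4(i). Then $\rho\sqrt{M/\beta}\prec\tau$ and $\sup_x\rho/w(x)\prec\tau$. By Theorems 5.1 and 6.2, outside an event of probability $p+n^{-4}$,

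$$|v(x)-h_\infty(x)|\le(C_p+n^{-\eta/3})\,w(x)\quad\text{for all }x. \tag{12}$$

Next consider the ensemble. Each synthetic problem satisfies Assumption 3.2 with $\zeta^2=\beta$, once $\theta_0,X,X',\xi^k$ are placed in $\mathcal F_0$. Its target is representable by Lemma 6.4(ii). By Equation 6, the error of its linear equilibrium is

$$e_k(x)=\phi(x)^TZ^{-1}(\beta\xi^k-\Phi^T\epsilon^k).$$

Let $\bar U^2=\frac1K\sum_ke_k^2$. Theorem 6.2, a union bound over $k$, and the triangle inequality give $\sup_x|U-\bar U|/w\prec\tau$.

Given $\theta_0$ and the data, $\beta\xi^k-\Phi^T\epsilon^k\sim\mathcal N(0,\beta V)$. So $e_k(x)=(A\phi(x))^Tg_k$, where $A=\sqrt\beta V^{1/2}Z^{-T}$ and the $g_k$ are independent standard normal vectors. Here $\|A\phi(x)\|=w(x)$, and $\|A\|\le1/\alpha$ by Equations 2 and 4. In particular, $K\bar U(x)^2/w(x)^2$ is chi-squared with $K$ degrees of freedom. For each $x$, therefore, $|\bar U(x)/w(x)-1|\le s/4$ except with probability $2e^{-cKs^2}$, for an absolute constant $c>0$.

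To make this uniform in $x$, note that $\|g_k\|\prec n$. By Lemma 6.1, $\bar U$ and $w$ have Lipschitz constants $\prec n^{C_0+1}$. By Equation 5, $\inf_xw\ge n^{-1/2}$ with overwhelming probability. Take an $n^{-C_0-3}$-net of $\mathcal X$ with polynomially many points. For large $C$, a union bound over the net gives $\sup_x|U/w-1|\le s/3$ outside an event of probability $n^{-4}$.

Combining this with Equation 12 and $C_p\ge B>0$ proves Equation 11 for large $n$. □

The band does not require knowledge of $\alpha$. It also needs no posterior interpretation: $w^2$ is a predictive variance, and its validity comes from Theorem 5.1.

**Corollary 7.1.** *Consider one trajectory of length $M$ from a Markov reward process with bounded rewards and $\|v\|_{\mathcal H}\le B$. Fix $p\in(0,1)$, $\eta>0$ and $\beta>c_\gamma\sup_x\Theta(x,x)$, and take $n=\lceil M^{1+\eta}\rceil$. With probability at least $1-p-o(1)$, Equation 11 holds at all states, and*

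$$\Big(\frac1M\sum_iC_p^2\,U(x_i)^2\Big)^{1/2}\le M^{-1/2+o(1)}.$$

*On the same event, $C_pU(x)\le M^{o(1)}/\sqrt k$ at every state that occurs $k\ge1$ times in $X$.*

*Proof.* Theorem 4.2 and Lemma 6.4(i) give stability with a fixed $\alpha$, with overwhelming probability. Equation 7 holds for large $M$ with a smaller $\eta$. Apply Theorem 7.1, Lemma 5.1 and $\Gamma\prec1$. □

## 8 NECESSITY OF NEARLY LINEAR WIDTH

In this section, we show that $M\le\beta n^{1-\eta}$ cannot be relaxed to $M\le\beta n^{1+\eta}$. The obstruction is a value function that oscillates slightly faster than every neuron.

**Theorem 8.1.** *Let $d=1$, $m=2$, $\mathcal X=[-1,1]$, $\beta=1$ and $\eta\in(0,1)$. There is an activation satisfying Assumption 3.1 with the following property. For infinitely many $n$, there are $v$ with $\|v\|_{\mathcal H}\le1$ and a deterministic, noiseless, $(1-\gamma)$-stable dataset of size $M=2\lceil n^{1+\eta}\rceil+1$, such that with probability tending to 1,*

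$$\inf_{t\ge0}\Big(\frac1M\sum_i\big(v(x_i)-h(x_i;\psi_t)\big)^2\Big)^{1/2}\ge n^{-1/2-o(1)}.$$

By Lemmas 5.1 and 6.3, Equation 11 would bound this error by $n^{-(1+\eta)/2+o(1)}$, so it fails here. More generally, no valid band around the trained network has root mean square size $M^{-1/2+o(1)}$ on these states.

*Proof.* **Activation.** Choose widths $n_k$, and put $\mu_k=(\ln n_k)^2$ and $c_k=e^{-\sqrt{\ln n_k}}$. Let the widths grow so fast that $\mu_{k+1}\ge2\mu_k$ and $\sum_{j>k}c_j\le n_k^{-k}$. Then $\sum_kc_k\mu_k^q<\infty$ for every $q$, so

$$\sigma(z)=\sum_kc_k\sin(\mu_kz)$$

satisfies Assumption 3.1. Let $n=n_k$, $\lambda=\ln n$ and $\mu=\lambda^2$. Call a quantity negligible if it is $\mathcal O(n^{-D})$ for every $D$.

**Value function.** Put $g_*=\sqrt{2\lambda}+3$ and $\Omega=\mu g_*$. Let $\chi$ be the density of $\mathcal N(g_*,\lambda^{-2})$ with respect to $\mathcal N(0,1)$, and let $g,b$ be independent standard normals. A Gaussian integral gives

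$$\mathbb E\chi(g)^2=\frac{\lambda}{\sqrt{2-\lambda^{-2}}}\exp\Big(\frac{g_*^2}{2-\lambda^{-2}}\Big)=n^{1+o(1)}.$$

Define

$$v(x)=\frac{\mathbb E[\sigma(gx+b)\,\chi(g)\sin(\mu b)]}{\sqrt{\mathbb E\chi(g)^2}}.$$

The kernel $\Theta(x,y)-\mathbb E[\sigma(gx+b)\sigma(gy+b)]$ is positive semidefinite, so $\|v\|_{\mathcal H}\le1$.

The $j$th term of $\sigma$ contributes $c_j\,\mathbb E[\chi(g)\cos(\mu_jgx)]\,\mathbb E[\sin(\mu_jb)\sin(\mu b)]$ to the numerator. For $j\ne k$, the last factor has absolute value at most $e^{-\mu^2/8}$. For $j=k$, it tends to $\frac12$. Hence, up to a uniformly negligible error,

$$v(x)=Ae^{-\lambda^2x^2/2}\cos(\Omega x),\qquad A=n^{-1/2-o(1)}.$$

**Data.** Let $G=\lceil n^{1+\eta}\rceil$. Use the self-loops $x_j=x_j'=j/G$ for $|j|\le G$, with $r=(1-\gamma)v(X)$. Then $\Phi_\triangle=(1-\gamma)\Phi$, so the data are $(1-\gamma)$-stable with $H=I$.

**Orthogonality.** With probability tending to 1, $\|\theta_0\|\le n$ and all first-layer weights have absolute value at most $\sqrt{2\lambda}$. Then, for $\|\psi\|\le1$ and up to a negligible error, $h(\cdot\,;\psi)$ is a combination of functions $e^{\mathrm i\xi x}$ with $|\xi|\le\Omega-2\mu$. The absolute sum of its coefficients is polynomially bounded in $n$. Poisson summation gives

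$$\sum_{j\in\mathbb Z}e^{-\lambda^2j^2/(2G^2)}e^{\mathrm i(\xi\pm\Omega)j/G}=\frac{\sqrt{2\pi}\,G}\lambda\sum_{j\in\mathbb Z}e^{-(\xi\pm\Omega+2\pi Gj)^2/(2\lambda^2)}.$$

The right side is negligible, because $2\lambda^2\le|\xi\pm\Omega|\le2\Omega\le G$. The terms with $|j|>G$ on the left also have negligible sum. Thus $h(X;\psi)^Tv(X)$ is negligible, uniformly over $\|\psi\|\le1$.

**Dynamics.** On self-loops, Equation 1 is the gradient flow of $\frac{1-\gamma}2\|h(X;\psi)-v(X)\|^2+\frac12\|\psi\|^2$. This loss does not increase, so

$$(1-\gamma)\|h(X;\psi_t)\|^2+\|\psi_t\|^2\le2(1-\gamma)\,h(X;\psi_t)^Tv(X).$$

Therefore $\|\psi_t\|$ never reaches 1, and $\|h(X;\psi_t)\|$ is negligible uniformly in $t$. Finally, $v\ge A/4$ on $|x|\le1/\Omega$, and this interval contains a fraction $n^{-o(1)}$ of the data. □

## 9 CONCLUSION

We proved a UCB for finite networks trained by regularized semi-gradient TD, and showed that a logarithmic ensemble computes it. On a single trajectory, the bound holds at constant regularization and nearly linear width, and it shrinks at rate $M^{-1/2+o(1)}$ on average over the visited states. The regularization constant and the width exponent are both optimal over the class of networks considered.

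The results have limitations. They concern policy evaluation with full-batch, continuous-time training, and they require bounds on the RKHS norm and the noise. The threshold $n_0$ is not explicit and may grow quickly with depth and input dimension, so the theorems do not certify any practical width. The lower bound uses a specially constructed activation, and a narrower network may suffice for a particular one such as tanh.

Natural next steps are to treat ReLU networks, for which Lemma 6.2 is unavailable, and control problems in which the policy changes during learning.

# Supplementary Material

## A PROOFS FOR SECTION 4

### A.1 PROOF OF THEOREM 4.1

(i) Let $G_n$ be the Gram matrix of the $2M$ rows of $\Phi$ and $\Phi'$. It converges in probability to the corresponding NTK matrix. For large $n$, an orthogonal change of parameter coordinates turns the stacked feature matrix into $(G_n^{1/2},0)$. In these coordinates $Z=Z_1\oplus\beta I$ and $V=V_1\oplus\beta I$. The blocks $Z_1,V_1$ and the nonzero block of $\Phi_\triangle$ have fixed size and depend continuously on $G_n$.

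The matrices $\Phi^T\Phi_\triangle$ and $\Phi_\triangle\Phi^T$ have the same nonzero eigenvalues. So, in the limit, each eigenvalue of $Z_1$ is $\beta$ or an eigenvalue of $W_\beta$. Lyapunov's theorem provides $H_1\succ0$ with $S(H_1Z_1)=I$ in the limit, and hence $S(H_1Z_1)\succeq I/2$ nearby. Take $H=c(H_1\oplus I)$. Choosing first $c$ and then $\alpha$ small satisfies Definition 4.1 throughout a neighborhood of the limit.

(ii) We have $\bar\psi_t=\Phi^Ty_t$, where $\dot y_t=r-(\Phi_\triangle\Phi^T+\beta I)y_t$ and $y_0=0$. With probability tending to 1, this matrix has an eigenvalue $\lambda$ with negative real part. For a corresponding left eigenvector $q$,

$$q^*\Phi_\triangle\bar\psi_t=(\lambda-\beta)\frac{1-e^{-\lambda t}}\lambda\,q^*r .$$

This is unbounded unless $q^*r=0$. □

### A.2 PROOF OF THEOREM 4.2(ii)

Let $\varrho=\sqrt{c_\gamma/(1-c_\gamma)}<1$ and $a_i=\varrho^{M+1-i}$ for $1\le i\le M+1$. With $\alpha=0$ and $a_i'=a_{i+1}$, the square in Equation 3 vanishes. Hence

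$$\sum_{i=1}^Ma_i(a_i-\gamma a_{i+1})=-c_\gamma(1-\varrho^{2M}).$$

Fix $M$ so that this is less than $-c$.

Take $\mathcal X=[-1,1]$, $m=2$, and at first $\sigma(z)=e^{kz}$. Direct computation gives

$$\Theta(x,y)=1+\big(1+k^2(1+xy)\big)e^{k^2((x+y)^2+4)/2},$$

whose diagonal is largest at $x=1$. For large $k$, use the trajectory $x_i=1+(\ln a_i)/(2k^2)$. As $k\to\infty$, $\Theta(x_i,x_j)/\Theta(1,1)\to a_ia_j$.

Thus $W_0/\Theta(1,1)$ tends to the rank-one matrix with entries $(a_i-\gamma a_{i+1})a_j$, whose nonzero eigenvalue is the sum above. For large $k$, $W_0$ therefore has an eigenvalue with real part below $-c\sup_x\Theta(x,x)$.

Now multiply $\sigma$ by a smooth cutoff far from the origin. The result satisfies Assumption 3.1. By dominated convergence, the change in $\Theta$ is uniformly as small as we like, so the strict inequality persists. Using $T$ copies of the trajectory multiplies the nonzero eigenvalues of $W_0$ by $T$. □

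## B PROOFS OF TECHNICAL LEMMAS

### B.1 PROOF OF LEMMA 6.1

With overwhelming probability, $\|W_l\|=\mathcal O(\sqrt n)$ throughout the ball. The largest parameter is $\prec1$. A superscript 0 denotes a value at $\theta_0$, and $\odot$ is the coordinatewise product.

We use the following fact. Suppose that, conditionally on some information, each of $n$ smooth random fields on the cube is centered Gaussian. Suppose also that their values and first derivatives have conditional variance at most $Y^2$, where $Y$ is determined by that information. For $q>d$, the Sobolev embedding $W^{1,q}\subset L^\infty$ bounds the conditional $q$th moment of each supremum by $C_qY^q$. By Markov's inequality and a union bound, the largest supremum is $\prec Y$.

**Forward pass.** Given the earlier layers, each coordinate of $\partial_x^kz_l^0$ is centered Gaussian with variance at most $1+\|\partial_x^k\sigma(z_{l-1}^0)\|_\infty^2$. Starting from the affine first layer, the fact above and the chain rule give $\|\partial_x^kz_l^0\|_\infty\prec1$ for every $k$, by induction on $l$.

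Away from $\theta_0$,

$$z_l-z_l^0=\frac{(W_l-W_l^0)\sigma(z_{l-1}^0)}{\sqrt n}+\frac{W_l\big(\sigma(z_{l-1})-\sigma(z_{l-1}^0)\big)}{\sqrt n}+b_l-b_l^0 .$$

Each coordinate of $\partial_x^k\sigma(z)$ is a function of the corresponding coordinates of $z$ and its derivatives. The local Lipschitz constant of this function is polynomial in their size. A second induction therefore gives

$$\|\partial_x^k(z_l-z_l^0)\|_2\prec1,\qquad\|\partial_x^kz_l\|_\infty\prec1. \tag{13}$$

For $j\le2$, $\nabla^jf$ has polynomially many entries, each a sum of polynomially many products. Each product has boundedly many factors, and each factor is a bounded constant, a parameter, a coordinate of $x$, or $\sigma$ or one of its derivatives at a pre-activation. By Equation 13, any fixed $x$-derivative of these products is $\prec1$, uniformly over the products. This proves the claim about $C_0$.

**Backward pass.** Let $p_l=\partial f/\partial\sigma(z_l)$, so that

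$$p_{m-1}=\frac{W_m^T}{\sqrt n},\qquad p_l=\frac{W_{l+1}^T(\sigma'(z_{l+1})\odot p_{l+1})}{\sqrt n}.$$

Then $\sqrt n\,p_l^0(x)=A_l(x)(W_m^0)^T$, where $A_l$ depends only on the hidden layers. By Equation 13, $A_l$ and its first derivatives have operator norm $\prec1$. The Gaussian fact gives $\|p_l^0\|_\infty\prec n^{-1/2}$.

We have $\|p_{m-1}-p_{m-1}^0\|_2\le R/\sqrt n$. Subtracting the recursions yields

$$\|p_l-p_l^0\|_2\le C\Big(\frac R{\sqrt n}+\|z_{l+1}-z_{l+1}^0\|_2\|p_{l+1}^0\|_\infty+\|p_{l+1}-p_{l+1}^0\|_2\Big).$$

Hence $\|p_l\|_\infty\prec n^{-1/2}$ throughout the ball.

**Parameter derivatives.** Let dots denote derivatives along a unit direction $\xi$ with blocks $\xi_l^W,\xi_l^b$. For $l\ge2$,

$$\dot z_l=\frac{W_l(\sigma'(z_{l-1})\odot\dot z_{l-1})+\xi_l^W\sigma(z_{l-1})}{\sqrt n}+\xi_l^b. \tag{14}$$

Since $\|\dot z_1\|\le2$, we get $\|\dot z_l\|=\mathcal O(1)$ for all $l$. The case $l=m$ bounds the gradient. Differentiating again gives $\ddot z_1=0$ and

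$$\ddot z_l=\frac{W_l\big(\sigma'(z_{l-1})\odot\ddot z_{l-1}+\sigma''(z_{l-1})\odot\dot z_{l-1}\odot\dot z_{l-1}\big)}{\sqrt n}+\frac{2\xi_l^W(\sigma'(z_{l-1})\odot\dot z_{l-1})}{\sqrt n}.$$

The last term has norm $\mathcal O(n^{-1/2})$. Unrolling the recursion,

$$\ddot f=\sum_{l<m}p_l^T\big(\sigma''(z_l)\odot\dot z_l\odot\dot z_l\big)+\mathcal O(n^{-1/2}).$$

Thus $|\ddot f|\le C\max_l\|p_l\|_\infty+Cn^{-1/2}\prec n^{-1/2}$, uniformly in $\xi$. □

### B.2 PROOF OF LEMMA 6.2

Choose an integer $k_0\ge d(D+C_0)/a$. Partition the cube into $\mathcal O(n^a)$ equal subcubes of side at most $n^{-a/d}$. On each, use tensor-product Lagrange interpolation on a fixed pattern of $k_0^d$ nodes. The sum of the absolute weights is bounded in terms of $k_0$ and $d$, and polynomials of degree below $k_0$ are reproduced.

By Taylor's theorem, the error for a smooth function $F$ with values in any normed space is at most

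$$Cn^{-ak_0/d}\max_{|k|=k_0}\sup_x\|\partial_x^kF(x)\|.$$

Apply Lemma 6.1. □

### B.3 PROOF OF LEMMA 6.3

Use Lemma 6.2 with $D=10$ and arbitrary $a$. The coefficient $\ell_j(x_i)$ is bounded and $\mathcal F_{i-1}$-measurable, so $\sum_i\epsilon_i\ell_j(x_i)$ is $\mathcal O(\zeta\sqrt M)$-subgaussian. Hence $\max_j|\sum_i\epsilon_i\ell_j(x_i)|\prec\sqrt{\beta M}$. Equation 7 also gives $\sum_i|\epsilon_i|\prec n^3$.

These quantities do not involve $\psi$. Therefore, uniformly on the ball,

$$\Big\|\sum_i\epsilon_i\nabla^2f(x_i)\Big\|\prec\sum_{j=1}^N\Big|\sum_i\epsilon_i\ell_j(x_i)\Big|\,\|\nabla^2f(y_j)\|+n^{-7}\prec n^a\beta\tau .$$

Next, let $\Pi$ be the orthogonal projection onto the span of the $\phi(y_j)$. It has rank at most $N$, and

$$\sup_x\|(I-\Pi)\phi(x)\|\prec n^{-10}. \tag{15}$$

Split $\Phi\Phi^T=\Phi\Pi\Phi^T+\Phi(I-\Pi)\Phi^T$. Concavity of $\ln\det$ gives

$$\Gamma\le N\ln(1+\kappa^2M/\beta)+\|\Phi(I-\Pi)\|_{HS}^2/\beta\prec n^a .$$

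Since $a$ is arbitrary, both claims follow. □

### B.4 PROOF OF LEMMA 6.4

Extend $v$ to the cube without increasing its RKHS norm. Every fixed derivative of $f$ at $\theta_0$ is bounded by a polynomial in $n$ and $\|\theta_0\|$. So at $\theta_0$, the bounds of Lemmas 6.1 and 6.2 also hold in every $L^q$, up to a factor $n^a$ for any $a>0$.

**Step 1: the mean kernel.** We show that, uniformly over $x,y$ in the cube,

$$\mathbb E[\phi(x)^T\phi(y)]=\Theta(x,y)+\mathcal O(1/n). \tag{16}$$

In Equation 14 at $\theta_0$, let $\xi$ be an independent standard normal vector. Then $\mathbb E[\dot z_m(x)\dot z_m(y)\mid\theta_0]=\phi(x)^T\phi(y)$. Put

$$Y_{l,j}=\big(z_{l,j}(x),\,z_{l,j}(y),\,\dot z_{l,j}(x),\,\dot z_{l,j}(y)\big).$$

Given the earlier layers of $\theta_0$ and $\xi$, these vectors are i.i.d. $\mathcal N(0,\Sigma_l)$. The matrix $\Sigma_1$ is deterministic and bounded, and $\Sigma_{l+1}=\frac1n\sum_jG(Y_{l,j})$. Here $G(Y)$ is the sum of $qq^T$ over the four vectors $q$ given by

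$$\big(\sigma(Y_1),\sigma(Y_2),\sigma'(Y_1)Y_3,\sigma'(Y_2)Y_4\big),\quad\big(0,0,\sigma(Y_1),\sigma(Y_2)\big),\quad(1,1,0,0),\quad(0,0,1,1).$$

The function $G$ and all its derivatives grow at most quadratically.

Let $\mathcal T(\Sigma)=\mathbb E\,G(Y)$ for $Y\sim\mathcal N(0,\Sigma)$. By Gaussian integration by parts, the derivative of $\mathcal T$ along the segment from $\Sigma$ to $\Sigma'$ is $\frac12\sum_{i,j}(\Sigma'-\Sigma)_{ij}\,\mathbb E\,\partial_i\partial_jG$. This holds for singular covariances as well. Applying it twice gives a linear map $\mathcal T'(\Sigma)$, of norm $\mathcal O(1+\|\Sigma\|)$, with

$$\|\mathcal T(\Sigma')-\mathcal T(\Sigma)-\mathcal T'(\Sigma)[\Sigma'-\Sigma]\|\le C(1+\|\Sigma\|+\|\Sigma'\|)\|\Sigma'-\Sigma\|^2. \tag{17}$$

Define $\bar\Sigma_1=\Sigma_1$ and $\bar\Sigma_{l+1}=\mathcal T(\bar\Sigma_l)$. The difference $\Sigma_{l+1}-\mathcal T(\Sigma_l)$ is an average of conditionally i.i.d. centered terms. Its conditional $L^q$ norm is therefore at most $C_q(1+\|\Sigma_l\|)/\sqrt n$. By induction and Equation 17, $\Sigma_l-\bar\Sigma_l=\mathcal O(n^{-1/2})$ in every $L^q$. Taking expectations in Equation 17 then gives

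$$\mathbb E\Sigma_{l+1}-\bar\Sigma_{l+1}=\mathcal T'(\bar\Sigma_l)[\mathbb E\Sigma_l-\bar\Sigma_l]+\mathcal O(1/n).$$

Hence $\mathbb E[\phi(x)^T\phi(y)]=(\bar\Sigma_m)_{34}+\mathcal O(1/n)$. The variables $\phi(x)^T\phi(y)$ have bounded second moments and converge in probability to $\Theta(x,y)$. So $(\bar\Sigma_m)_{34}=\Theta(x,y)$, which proves Equation 16.

**Step 2: square roots at the nodes.** Take the nodes of Lemma 6.2 with $D=10$ and arbitrary $a$. Let $A$ have rows $\phi(y_j)^T$, let $P=(AA^T)^{1/2}$, and let $\Theta_N=(\Theta(y_i,y_j))_{i,j}$.

By Theorem 3.2, each entry of $P$ is locally Lipschitz in $\theta_0$, with gradient norm at most $\sqrt{2N}\max_j\|\nabla^2f(y_j;\theta_0)\|$. Theorem 3.3 and Lemma 6.1 give $\|P-\mathbb EP\|_{HS}=\mathcal O(n^{-1/2+3a})$ in every $L^q$.

For $c\in\mathbb R^N$, we have $\|A^Tc\|=\|Pc\|$. This differs from $(\mathbb E\|Pc\|^2)^{1/2}$ by at most

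$$\Big(\|P-\mathbb EP\|+\big(\mathbb E\|P-\mathbb EP\|^2\big)^{1/2}\Big)\|c\|.$$

Equation 16 gives $|\mathbb E\|Pc\|^2-c^T\Theta_Nc|\le CN\|c\|^2/n$. Together with Markov's inequality, these bounds yield a random $e_n\prec n^{-1/2+3a}$ such that

$$\Big|\,\|A^Tc\|-\sqrt{c^T\Theta_Nc}\,\Big|\le e_n\|c\|\quad\text{for all }c. \tag{18}$$

**Step 3: duality.** The reproducing property and Equation 18 give

$$\sum_jc_jv(y_j)\le B\|A^Tc\|+Be_n\|c\|\quad\text{for all }c.$$

The right side is the support function of the compact convex set $\{A\psi+e:\|\psi\|\le B,\ \|e\|\le Be_n\}$. So this set contains $(v(y_j))_j$. That is, some $\psi^*$ with $\|\psi^*\|\le B$ fits $v$ at every node to within $Be_n$.

By Equation 16 and Lemma 6.2, uniformly in $x$,

$$\Big\|\Theta(x,\cdot)-\sum_j\ell_j(x)\Theta(y_j,\cdot)\Big\|_{\mathcal H}^2=\mathbb E\Big\|\phi(x)-\sum_j\ell_j(x)\phi(y_j)\Big\|^2+\mathcal O(1/n)=\mathcal O(1/n). \tag{19}$$

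Hence $v$ is within $\mathcal O(n^{-1/2})$ of its interpolant. The interpolation error of $\phi^T\psi^*$ is $\prec n^{-10}$. It follows that

$$\min_{\|\psi\|\le B}\ \sup_x|v(x)-\phi(x)^T\psi|\prec n^{-1/2+3a}.$$

Similarly, Equation 18 with $c=(\ell_j(x))_j$ and Equation 19 give $\sup_x\big|\|\phi(x)\|-\sqrt{\Theta(x,x)}\big|\prec n^{-1/2+3a}$. Neither left side depends on $a$, which proves (i).

**Step 4: random targets.** For $v=\phi^T\xi$, take $\psi=\Pi\xi$ with $\Pi$ from Equation 15. Independence gives $\|\Pi\xi\|\prec\sqrt N$, and the uniform error is $\prec n^{-10}\|\xi\|\prec n^{-9}$. Thus

$$\min_\psi\Big(\|\psi\|+\sqrt n\,\sup_x|v(x)-\phi(x)^T\psi|\Big)\prec n^a$$

for every $a>0$, so $v$ is representable.

Finally, $f_0(x)$ is the inner product of the last-layer block of $\phi(x)$ with the last-layer block of $\theta_0$. These blocks are independent, so the same argument applies within the last layer. □

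### B.5 PROOF OF LEMMA 6.5

Write $\omega=\lambda+\nu$, where $\lambda=LR\sqrt{M/\beta}$ and $\nu$ is the second term in the definition of $\omega$. Define

$$\Delta(\psi)=\nabla h(X;\psi)-\Phi,\qquad Q(\psi)=h(X;\psi)-\gamma h(X';\psi)-\Phi_\triangle\psi .$$

Both vanish at $\psi=0$, and

$$\delta(\psi)=\bar\delta+\Phi_\triangle(\psi-\bar\psi)+Q(\psi),\qquad E(\psi)=\Phi^TQ(\psi)+\Delta(\psi)^T\delta(\psi).$$

With $z=\psi-\psi'$, Taylor's theorem and the mean value inequality give

$$\|\Delta(\psi)\|\le\lambda\sqrt\beta,\qquad\|Q(\psi)\|\le\lambda\sqrt\beta R,\qquad\|Q(\psi)-Q(\psi')\|\le2\lambda\sqrt\beta\|z\|,$$

$$\|\Delta(\psi)-\Delta(\psi')\|\le\frac{\lambda\sqrt\beta}R\|z\|,\qquad\|(\Delta(\psi)-\Delta(\psi'))^T\bar\delta\|\le\nu\beta\|z\| .$$

Equation 9 follows from the bound on $Q$ and stability. By Equation 2,

$$\|E(\psi)\|_{V^{-1}}\le(\lambda+\nu+\lambda^2)\sqrt\beta R+\frac\lambda\alpha\|\psi-\bar\psi\|_V,$$

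which gives Equation 8 because $\lambda\le1$.

For Equation 10, write

$$E(\psi)-E(\psi')=(\Phi+\Delta(\psi))^T(Q(\psi)-Q(\psi'))+\Delta(\psi)^T\Phi_\triangle z+(\Delta(\psi)-\Delta(\psi'))^T\delta(\psi').$$

In the last term, split $\delta(\psi')=\bar\delta+(\delta(\psi')-\bar\delta)$. The three terms then have $V^{-1}$-norm at most $4\lambda\|z\|_V$, $(\lambda/\alpha)\|z\|_V$ and $(\nu+\lambda)\|z\|_V$, respectively. Their sum is at most $(6\omega/\alpha)\|z\|_V$. □
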